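\documentclass[11pt]{article}
\usepackage[text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ke}{K_{\mathrm{edge}}}
\newcommand{\Kh}{K_{\mathrm{hub}}}
\DeclareMathOperator{\het}{het}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Trading Views for Signals in Co-Hub Multiview Graph Learning:\\ The Role of the Degree of the Inverse Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the co-hub model, a few nodes have the same connections in all views of a multiview graph, while the other edges vary freely. The model is meant to let many views make up for a shortage of signals in each. We determine how far it can do so. We consider graphs on $n$ nodes with weights in $[0,1]$, and $d$ signals per view with bounded fourth moments and covariance $f(L/n)$, where $L$ is the Laplacian of the view and $f$ is a known analytic low-pass response. Suppose that $f^{-1}$ is a rational function of degree $m$, that $3m\le d\le n^{1-\epsilon}$, and that $n$ is large and $\delta$ is small. Then, up to constant factors, $n\delta^{-2}(n/d)^m$ views are necessary and sufficient to detect a co-hub edge of weight $\delta$, and $n\delta^{-4}(n/d)^{2m}$ views are necessary and sufficient to tell a co-hub from a node whose weights vary by $\delta$. For the heat and Tikhonov filters $f^{-1}$ is not rational. For fixed small $\delta$ and $C\log(1/\delta)\le d\le n^{1-\epsilon}$, the exponent of $n/d$ in edge detection is then of order $\log(1/\delta)$, up to a factor $\log\log(1/\delta)$. This penalty disappears once $d\ge Cn\log(1/\delta)$. The upper bounds are attained in polynomial time, and the lower bounds hold for all procedures, even with Gaussian signals.
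\end{abstract}

\section{Introduction}
The graph behind a multivariate data set often has to be inferred from signals observed on its nodes. In a multi-subject imaging study, or in any collection of related experiments, there is one such graph for each view. A single view may contain far too few signals to determine its graph. Joint learning methods respond by assuming that part of the structure is common and pooling the views to estimate it.

\citet{banerjee} propose a node-based assumption of this kind for smooth graph signals. Their views share a set of \emph{co-hubs}, nodes whose connections do not change from view to view. Their aim is to carry the co-hub model of \citet{mohan} beyond Gaussian graphical models (GGMs), to signals generated by filters such as the heat and Tikhonov filters. In their experiments accuracy improves with the number of views. Their error bound does not quantify this gain, and its proof needs at least as many signals per view as nodes. This leaves open how many views are needed to find the co-hubs and their edges, and whether the answer for a GGM carries over to other filters.

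The second question is delicate. In a GGM a common column of the precision matrix is a common regression, so the signals of all views can be merged into one sample. Under another filter, the covariance between a co-hub and a second node also depends on paths through the private edges. These edges change with the view and cannot be estimated from the few signals it contains.

We answer both questions for a known filter and graphs with bounded weights. With $n$ nodes and $d\ll n$ signals per view, the answer is governed by an algebraic quantity: the degree $m$ of the inverse filter as a rational function. The GGM has $m=1$, and the heat and Tikhonov filters have $m=\infty$. For large $n$ and small separation $\delta$, our contributions are as follows.
\begin{itemize}
\item \emph{Tight rates for every finite degree.} For $3m\le d\le n^{1-\epsilon}$, the numbers of views needed to detect a co-hub edge and to recognize a co-hub are
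\[
\Ke\asymp \frac{n}{\delta^2}\Big(\frac nd\Big)^{m},\qquad \Kh\asymp \frac{n}{\delta^4}\Big(\frac nd\Big)^{2m}.
\]
In this regime the total number of signals decides edge detection only when $m=1$.
\item \emph{A barrier for all other filters.} If $m=\infty$ and $d\le n^{1-\epsilon}$, then for every $B$ there is a constant $\delta>0$ at which $n^B$ views suffice for neither task. For edge detection under the heat and Tikhonov filters we determine the growth of the exponent up to a factor $\log\log(1/\delta)$.
\item \emph{The end of the barrier.} When $d\ge Cn\log(1/\delta)$, the heat and Tikhonov filters need the same number of views as the GGM, up to constants.
\end{itemize}

\section{Related Work}
Joint estimation of several GGMs was developed with edge-based penalties \citep{guo,danaher} and with node-based penalties \citep{mohan}. These methods use the fact that the graph is a precision matrix.

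In graph signal processing, single graphs are learned from smooth signals \citep{dong,kalofolias} or from signals whose covariance is an invertible function of the Laplacian \citep{egilmez}. We use the latter model. \citet{navarro} infer several similar graphs from stationary signals and give recovery conditions and error bounds. \citet{banerjee} combine smoothness with the co-hub structure. Neither of these two methods requires the filter to be known, and neither comes with a lower bound on the number of views. Our lower bounds apply to any method, with or without knowledge of the filter.

Statistically, the private edges are incidental parameters in the sense of \citet{neyman}. For a single population, \citet{koltchinskii} estimates smooth functions of a covariance matrix when the sample size exceeds the dimension, and \citet{eldan} shows that an entry of a general inverse covariance needs a sample size proportional to the dimension. The work closest to ours in technique is that of \citet{kong17,kong18}. They estimate the spectrum and the explained variance of one population from a sublinear sample, and the second paper finds a sample size whose exponent depends logarithmically on the accuracy. We borrow their ordered-product statistics, and Lemma \ref{lem:var} is a version of their variance bounds.

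Our main work is in the lower bounds. They must make the information in one view polynomially small, with the exact exponent, while keeping the co-hub edges exactly equal across views and all weights nonnegative. We use the information-percolation inequality of \citet{abbe} and \citet{polyanskiy}, and the spectral decomposition of two-fold lifts of a graph \citep{bilu}.

\section{Background}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for the standard basis vectors and $\one$ for the all-one vector. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The divided differences of an analytic function $\varphi$ are $\varphi[x,y]$ and $\varphi[x,y,z]$. We use two standard facts about functions of symmetric matrices \citep{bhatia}:
\begin{gather}
\|\varphi(B)-\varphi(B')\|_F\le\|\varphi'\|_\infty\|B-B'\|_F,\label{eq:lip}\\
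\varphi(\diag(x)+E)_{ij}=\varphi(x_i)1_{i=j}+\varphi[x_i,x_j]E_{ij}+\sum_l\varphi[x_i,x_l,x_j]E_{il}E_{lj}+O(\|E\|^3).\label{eq:dk}
\end{gather}

\subsection{Graphs and Filtered Signals}
A graph on $n$ nodes is a symmetric matrix $A\in[0,1]^{n\times n}$ with zero diagonal. Its Laplacian is $L=\diag(A\one)-A$, and the spectrum of $L/n$ lies in $[0,1]$. This scaling suits graphs in which degrees can be a constant fraction of $n$.

White noise passed through a graph filter $h(L/n)$ has covariance $f(L/n)$ with $f=h^2$. Throughout, $f$ is real analytic on $[0,1]$, with $f>0$ and $f'<0$. Its inverse $g=f^{-1}$ is defined on $\cI=[f(1),f(0)]$. If $g=p/q$ with coprime polynomials $p,q$, the \emph{degree} of the filter is $m=\max(\deg p,\deg q)$. Otherwise $m=\infty$. Adding white noise of known variance does not change $m$. The main examples, with $\alpha,\nu>0$, are the following.
\begin{center}
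\begin{tabular}{llll}
\hline
Model & $f(\lambda)$ & $\alpha g(\sigma)$ & $m$\\ \hline
GGM & $(1+\alpha\lambda)^{-1}$ & $\sigma^{-1}-1$ & $1$\\
Tikhonov & $(1+\alpha\lambda)^{-2}$ & $\sigma^{-1/2}-1$ & $\infty$\\
Mat\'ern \citep{borovitskiy} & $(1+\alpha\lambda)^{-\nu}$ & $\sigma^{-1/\nu}-1$ & $1/\nu$ if this is an integer, else $\infty$\\
Heat & $e^{-\alpha\lambda}$ & $-\log\sigma$ & $\infty$\\ \hline
\end{tabular}
\end{center}

\section{Co-Hub Learning from Filtered Signals}
\subsection{Problem Formulation}
There are $K$ unknown graphs $A^1,\dots,A^K$ on the same nodes, and we observe $d$ signals from each. We always assume the following.
\begin{itemize}
\item[(A1)] All signals are independent and centered. Those of view $k$ have covariance $\Sigma^k=f(L^k/n)$, and $f$ is known.
\item[(A2)] Every signal $x$ satisfies $\E(u^\top x)^4\le\kappa\|u\|^4$ for all $u$. Here $\kappa\ge3f(0)^2$ is a constant, so Gaussian signals are included.
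\end{itemize}
The variation of node $i$ across the views is measured by
\[
\het_i^2=\frac1{Kn}\sum_{k=1}^K\sum_{j=1}^n\big(A^k_{ij}-\bar A_{ij}\big)^2,\qquad \bar A=\frac1K\sum_kA^k .
\]
Node $i$ is a \emph{co-hub} if $\het_i=0$. In that case the column $L^k\mathbf e_i$ does not depend on $k$. Nothing is assumed about the other edges. We study two problems.
\begin{itemize}
\item \emph{Edge detection.} Given a co-hub $i$ and a node $j\ne i$, decide between $A_{ij}=0$ and $A_{ij}\ge\delta$.
\item \emph{Co-hub detection.} Given a node $i$, decide between $\het_i=0$ and $\het_i\ge\delta$.
\end{itemize}
A test is \emph{valid} if it errs with probability at most $1/4$ for all graphs and signal laws allowed by the two hypotheses. Let $\Ke$ be the least $K\ge1$, and $\Kh$ the least $K\ge2$, for which the respective problem has a valid test.

\subsection{Estimators and Tests}\label{sec:tests}
Fix a real number $\sigma_0$. Given signals $x_1,\dots,x_d$ from one view, put
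\begin{equation}\label{eq:T}
\widehat T_s=\binom ds^{-1}\sum_{t_1<\dots<t_s}(x_{t_1}x_{t_1}^\top-\sigma_0I)\cdots(x_{t_s}x_{t_s}^\top-\sigma_0I),\qquad \widehat T_0=I.
\end{equation}
Then $\E\widehat T_s=(\Sigma-\sigma_0I)^s$. By linearity we obtain an unbiased estimator of any polynomial in $\Sigma$ of degree at most $d$.

\paragraph{Finite degree.} Take $\sigma_0=0$. Since $q$ has no zero on $\cI$, we scale $p,q$ so that $q\ge1$ there. The common column $\ell=L^k\mathbf e_i/n$ of a co-hub satisfies
\begin{equation}\label{eq:moment}
p(\Sigma^k)\mathbf e_i=q(\Sigma^k)\ell\quad\text{for every }k,
\end{equation}
and this linear equation can be averaged over the views. Split each view into three parts of $\lfloor d/3\rfloor$ signals. These give three estimators $(\widehat P_k,\widehat Q_k)$, $(\widehat P'_k,\widehat Q'_k)$, $(\widehat P''_k,\widehat Q''_k)$ of $(p(\Sigma^k),q(\Sigma^k))$. Let $\widehat P,\widehat Q$ be the averages of the first pair over $k$, and set
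\[
\widehat\ell=\widehat Q^{-1}\widehat P\mathbf e_i,\qquad \widehat A_{ij}=-n\widehat\ell_j,
\]
with $\widehat\ell=0$ if $\widehat Q$ is singular. Declare an edge if $\widehat A_{ij}\ge\delta/2$. Let $\tilde\ell$ be the projection of $\widehat\ell$ onto the unit ball. Declare $i$ a co-hub if
\[
\widehat\Theta=\frac1K\sum_k\big\langle\widehat P'_k\mathbf e_i-\widehat Q'_k\tilde\ell,\ \widehat P''_k\mathbf e_i-\widehat Q''_k\tilde\ell\big\rangle<\frac{\delta^2}{2n}.
\]

\paragraph{Series approximation.} A second pair of tests uses the following condition, which holds for every filter in the table with $\sigma_0=1$.
\begin{itemize}
\item[(A3)] The function $g$ extends analytically to an open disc that has real center $\sigma_0$ and contains $\cI$.
\end{itemize}
Let $g_0$ be the Taylor polynomial of $g$ at $\sigma_0$ of degree $s_0=\lceil C\log(1/\delta)\rceil$. From each half of view $k$, estimate $-ng_0(\Sigma^k)\mathbf e_i$ and delete coordinate $i$. Call the results $y'_k$ and $y''_k$, and their averages over $k$ $\bar y'$ and $\bar y''$. Declare an edge if $\bar y'_j\ge\delta/2$. Declare $i$ a co-hub if
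\[
\widehat H=\frac1{Kn}\sum_k\langle y'_k-\bar y',\,y''_k-\bar y''\rangle<\delta^2/4 .
\]

\subsection{Computational Complexity Analysis}
The sums in \eqref{eq:T} for all orders up to $s$ can be updated one signal at a time, at a cost of $O(sn^2)$ per signal. Running the tests at all nodes therefore takes $O(K(sdn^2+n^3))$ operations, with $s=m$ or $s=s_0$.

\section{Theoretical Analysis}
\subsection{Filters of Finite Degree}
\begin{theorem}\label{th:finite}
Assume (A1), (A2) and $m<\infty$, and let $\epsilon\in(0,1)$. There are $\delta_0>0$ and $n_0$ such that, for $n\ge n_0$, $3m\le d\le n^{1-\epsilon}$ and $0<\delta\le\delta_0$,
\[
\Ke\asymp\frac n{\delta^2}\Big(\frac nd\Big)^m,\qquad \Kh\asymp\frac n{\delta^4}\Big(\frac nd\Big)^{2m}.
\]
All constants depend only on $f,\kappa,\epsilon$. The lower bounds hold for Gaussian signals. The upper bounds are attained by the finite-degree tests of Section \ref{sec:tests}, for all $3m\le d\le n$ and $\delta\le1$.
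\end{theorem}
For $m=1$, edge detection needs $Kd\asymp n^2/\delta^2$, so only the total number of signals matters. For $m\ge2$, a fixed total is worth less when it is spread over more views. Recognizing a co-hub is harder than detecting its edges, even for a GGM.

The exponents count the steps of a path. In the hardest instances, information about the edge $ij$ travels only along paths of at least $m$ steps through nodes with unknown private connections. There are about $n^{m-1}$ such paths, and each step transmits a fraction $d/n^2$ of the information. One view therefore carries $\delta^2d^m/n^{m+1}$. In co-hub detection the path has to leave the node and return to it, which takes $2m$ steps. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendices \ref{app:info}--\ref{app:lower}.

One more logarithmic factor suffices to recover the whole shared structure.
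\begin{corollary}\label{cor:exact}
Assume (A1), (A2), $3m\le d\le n$ and $\delta\le 1$, and suppose that every node is a co-hub or has $\het_i\ge\delta$. If $K\ge Cn\delta^{-4}(n/d)^{2m}\log n$, a polynomial-time procedure finds the exact set of co-hubs and all their edge weights to within $\delta/3$, with probability at least $1-1/n$.
\end{corollary}

\subsection{Filters of Infinite Degree}
\begin{theorem}\label{th:infinite}
Assume (A1), (A2) and $m=\infty$, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[1.] For every integer $\mu\ge1$ there are $c,\delta_0,n_0>0$, depending on $f,\mu,\epsilon$, such that for $n\ge n_0$, $1\le d\le n^{1-\epsilon}$ and $0<\delta\le\delta_0$,
\begin{equation}\label{eq:lower}
\Ke\ge c\,\frac n{\delta^2}\Big(\frac nd\Big)^\mu,\qquad \Kh\ge c\,\frac n{\delta^4}\Big(\frac nd\Big)^{2\mu}.
\end{equation}
\item[2.] Let $f$ be a heat filter, or a Mat\'ern filter with $1/\nu$ not an integer, such as the Tikhonov filter. There are $c,C,\delta_1>0$, depending on $f,\kappa,\epsilon$, such that for each fixed $\delta\le\delta_1$, all sufficiently large $n$ and $C\log(1/\delta)\le d\le n^{1-\epsilon}$,
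\[
n\Big(\frac nd\Big)^{c\log(1/\delta)/\log\log(1/\delta)}\le\Ke\le n\Big(\frac nd\Big)^{C\log(1/\delta)}.
\]
\end{itemize}
The lower bounds hold for Gaussian signals.
\end{theorem}
Thus, with $d\le n^{1-\epsilon}$ and $K\le n^B$ for a fixed $B$, no estimator of a co-hub edge weight is uniformly consistent under the heat or Tikhonov filter. This holds even when the co-hub and the filter are known. Part 1 is proved together with Theorem \ref{th:finite}, and Part 2 in Appendices \ref{app:upper} and \ref{app:heat}.

\subsection{Many Signals per View}
\begin{theorem}\label{th:many}
Assume (A1)--(A3). There are $C,\delta_0,n_0>0$ such that, for $n\ge n_0$, $0<\delta\le\delta_0$ and $d\ge Cn\log(1/\delta)$,
\[
\Ke\asymp1+\frac{n^2}{d\delta^2},\qquad \Kh\asymp1+\frac{n^3}{d^2\delta^4}.
\]
All constants depend only on $f,\kappa$.
\end{theorem}
These are the rates of Theorem \ref{th:finite} for $m=1$, now valid whatever the degree. At fixed $\delta$, the choice of filter stops affecting the rate when $d$ is a large multiple of $n$. This is far below the $n^2$ signals needed to detect an edge from one view. The proof is in Appendices \ref{app:upper} and \ref{app:many}.

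\section{Conclusions}
When each view has polynomially fewer signals than nodes, the benefit of sharing hubs depends on the filter. For a known filter whose inverse is rational of degree $m$, we found the required number of views up to constants. For the heat and Tikhonov filters no fixed polynomial number of views gives arbitrary accuracy in this regime, whereas of order $n\log(1/\delta)$ signals per view restore the rates of the GGM.

The results are worst-case statements about weighted graphs under the scaling $L/n$. Sparse or unweighted graphs may behave differently. Also open are the exact rates for $n^{1-o(1)}\le d\le Cn\log(1/\delta)$, the factor $\log\log(1/\delta)$ in Theorem \ref{th:infinite}, and matching upper bounds for an unknown filter.

\section{Appendix}
\subsection{Proof of the Upper Bounds}\label{app:upper}
In this subsection constants depend only on $f$ and $\kappa$. Let $\varrho=\max_{\sigma\in\cI}|\sigma-\sigma_0|$.
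\begin{lemma}\label{lem:var}
For $1\le s\le d$ and unit vectors $u,v$,
\[
\Var(u^\top\widehat T_sv)^{1/2}\le s^{3/2}\sqrt{\kappa/d}\,\big(\varrho+\sqrt{\kappa ns/d}\big)^{s-1}.
\]
\end{lemma}
\begin{proof}
Write $x_tx_t^\top-\sigma_0I=B+E_t$, where $\|B\|\le\varrho$ and $\E E_t=0$. By (A2) and Cauchy--Schwarz, fixed vectors $y,y'$ satisfy $\E(y'^\top E_ty)^2\le\kappa\|y'\|^2\|y\|^2$, and hence $\E\|E_ty\|^2\le\kappa n\|y\|^2$. Expand the products in \eqref{eq:T}. Conditioning on one factor at a time, a term of $u^\top(\cdots)v$ with $j\ge1$ noise factors has second moment at most $\varrho^{2(s-j)}\kappa^jn^{j-1}$. Terms with different sets of noise indices are orthogonal, and each set of size $j$ occurs in $\binom{d-j}{s-j}=\binom ds\binom sj/\binom dj$ terms. Put $x=\sqrt{\kappa ns/d}$. Since $\binom dj\ge(d/s)^j$, the variance is at most
\[
\sum_{j=1}^s\frac{\binom sj^2}{\binom dj}\varrho^{2(s-j)}\kappa^jn^{j-1}\le\frac1n\big((\varrho+x)^s-\varrho^s\big)^2\le\frac1n\big(sx(\varrho+x)^{s-1}\big)^2.\qedhere
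\]
\end{proof}

\paragraph{Edge detection, finite degree.} Let $3m\le d\le n$. By Lemma \ref{lem:var}, each single-view estimator of $p(\Sigma^k)$ or $q(\Sigma^k)$, evaluated between unit vectors, has variance at most $\tau^2=Cn^{m-1}/d^m$. Put $\tau_K=\tau/\sqrt K$ and $Q=\E\widehat Q\succeq I$. Let $i$ be a co-hub. By \eqref{eq:moment} and $\|\ell\|\le1$, the vector $\zeta=\widehat P\mathbf e_i-\widehat Q\ell$ is centered with covariance at most $4\tau_K^2I$. By Markov's inequality, with probability at least $15/16$,
\[
\|\widehat Q-Q\|_F\le8n\tau_K,\quad\|\zeta\|\le16\sqrt n\tau_K,\quad|\mathbf e_j^\top Q^{-1}\zeta|\le16\tau_K,\quad\|\mathbf e_j^\top Q^{-1}(\widehat Q-Q)\|\le8\sqrt n\tau_K .
\]
Suppose $n\tau_K\le1/16$. Then $\|\widehat Q^{-1}\|\le2$. We have $\widehat\ell-\ell=\widehat Q^{-1}\zeta=Q^{-1}\zeta-Q^{-1}(\widehat Q-Q)(\widehat\ell-\ell)$, so
\begin{equation}\label{eq:ell}
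\|\widehat\ell-\ell\|\le32\sqrt n\tau_K,\qquad|\widehat A_{ij}-A_{ij}|\le n(16\tau_K+256n\tau_K^2)\le32n\tau_K .
\end{equation}
The last quantity is at most $\delta/3$ once $K\ge Cn^2\tau^2/\delta^2$, as required.

\paragraph{Co-hub detection, finite degree.} Let $K\ge Cn^3\tau^4/\delta^4$, and note that $n\tau^2\ge1$. Conditionally on $\tilde\ell$, the mean of $\widehat\Theta$ is
\[
\Theta=\frac1K\sum_k\big\|q(\Sigma^k)(L^k\mathbf e_i/n-\tilde\ell)\big\|^2 .
\]
The two vectors in each inner product are independent with covariance at most $4\tau^2I$. The conditional variance is thus at most $(16n\tau^4+8\tau^2\Theta)/K$. If $\het_i\ge\delta$, then $\Theta\ge\delta^2/n$ for every $\tilde\ell$, because $q\ge1$ and the mean minimizes the sum of squares. If $i$ is a co-hub, then \eqref{eq:ell} gives $\Theta\le Cn\tau_K^2\le\delta^2/(4n)$ with probability at least $15/16$. In either case, Chebyshev's inequality bounds the remaining error probability by $C(n^3\tau^4\delta^{-4}+n\tau^2\delta^{-2})/K\le1/8$.

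\paragraph{Proof of Corollary \ref{cor:exact}.} Divide the views at random into $\lceil C\log n\rceil$ groups of equal size $K'\ge C'n\delta^{-4}(n/d)^{2m}$, discarding the remainder. The value of $\het_i^2$ within a group is $(2nK'^2)^{-1}\sum_{k,k'}\|(A^k-A^{k'})\mathbf e_i\|^2$. Its mean is at least half the overall value, and it changes by at most $1/K'$ when one member is replaced. If $i$ is not a co-hub, Azuma's inequality shows that it is below $\delta^2/4$ with probability at most $e^{-K'\delta^4/32}$. Outside these events, run the tests with separation $\delta/2$ in each group. Given the partition, the groups are independent. Majority votes and medians, with a union bound over nodes and pairs, give the claim.

\paragraph{Series tests.} Assume (A3), $\delta\le1/2$ and $d\ge2s_0$. Choose $\varrho_1>\varrho$ smaller than the radius of the disc. Some fixed complex neighborhood of $[0,1]$ is mapped by $f$ into $|\sigma-\sigma_0|\le\varrho_1$. On it, $\psi=(g-g_0)\circ f$ satisfies $|\psi|\le Ce^{-cs_0}$. For $z$ on a fixed contour around $[0,1]$ in this neighborhood, let $G=(z-L/n)^{-1}$ and $G_0=(z-\diag(A\one)/n)^{-1}$. Both have bounded norm, $G_0$ is diagonal, and
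\[
G=G_0-G_0AG_0/n+G_0AGAG_0/n^2 .
\]
The columns of $A$ have norm at most $\sqrt n$, so $|G_{ij}|\le C/n$ for $i\ne j$. By Cauchy's formula $|\psi(L/n)_{ij}|\le Ce^{-cs_0}/n$. Each coordinate of $y'_k$ and $y''_k$ therefore estimates the corresponding $A^k_{ij}$ with bias at most $\delta/8$.

For $x\ge0$ we have $\varrho+x\le\varrho_1\max\{1,x/(\varrho_1-\varrho)\}$. Summing Lemma \ref{lem:var} over the Taylor coefficients shows that $y'_k$ and $y''_k$ have covariance at most $n^2\tau^2I$, where now
\[
\tau^2=\frac Cd\max\{1,Cs_0n/d\}^{s_0-1}.
\]
The statistic $\widehat H$ has mean $H^2$ with $|H-\het_i|\le\delta/8$, and variance at most $(n^3\tau^4+2n\tau^2H^2)/K$. Chebyshev's inequality gives
\[
\Ke\le C(1+n^2\tau^2\delta^{-2}),\qquad\Kh\le C(1+n^3\tau^4\delta^{-4}).
\]
For $d\ge Cs_0n$ these are the upper bounds of Theorem \ref{th:many}. For fixed $\delta$, $d\le n^{1-\epsilon}$ and large $n$, they give $\Ke\le n(n/d)^{s_0+1}$, the upper bound of Theorem \ref{th:infinite}.

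\subsection{An Information Bound for One View}\label{app:info}
Let $\theta$ be a uniform sign and $X$ an observation with conditional densities $p_\pm$. Put
\[
\chi(X)=\E\big(\E[\theta\mid X]^2\big)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\ge1-\int\sqrt{p_+p_-}.
\]
The affinity $\int\sqrt{p_+p_-}$ is multiplicative over independent observations, so
\begin{equation}\label{eq:tv}
\mathrm{TV}(p_+^{\otimes K},p_-^{\otimes K})\le\sqrt{1-(1-\chi)^{2K}}\le\sqrt{2K\chi}.
\end{equation}
The next lemma is a form of the bound of \citet{abbe} and \citet{polyanskiy}. We include a proof.
\begin{lemma}\label{lem:perc}
Each vertex $u$ of a finite graph has a sign $\xi_u$ and is \emph{fixed} ($\xi_u=1$), \emph{flipped} ($\xi_u=\theta$) or \emph{hidden} ($\xi_u$ uniform and independent of everything else). On each edge observe $Y_{uv}=b_{uv}\xi_u\xi_v+Z_{uv}$, with known $b_{uv}$ and independent standard normal $Z_{uv}$. Then $\chi(Y)\le\sum\prod b_{uv}^2$, where the sum is over self-avoiding paths from a flipped vertex to a fixed vertex with hidden interior, and the product is over the edges of the path.
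\end{lemma}
\begin{proof}
We claim that $\chi$ does not decrease if $Y_{uv}$ is replaced by an observation that reveals $W=\xi_u\xi_v$ with probability $\min(1,b_{uv}^2)$ and nothing otherwise. Condition on all other observations. The posterior mean of $\theta$ given $W$ is affine in $W$, so it suffices to show $\Var(\E[W\mid Y_{uv}])\le b_{uv}^2\Var(W)$ for any prior $(\pi_+,\pi_-)$ on $W$. Let $\phi_\pm$ be the densities of $N(\pm b_{uv},1)$. By Cauchy--Schwarz, $\pi_+\pi_-(\sqrt{\phi_+}+\sqrt{\phi_-})^2\le\pi_+\phi_++\pi_-\phi_-$. The ratio of the two variances is therefore
\[
\pi_+\pi_-\int\frac{(\phi_+-\phi_-)^2}{\pi_+\phi_++\pi_-\phi_-}\le\int(\sqrt{\phi_+}-\sqrt{\phi_-})^2=2-2e^{-b_{uv}^2/2}\le b_{uv}^2 .
\]
Replace all edges in turn. If no revealed path joins a flipped vertex to a fixed one, then reversing $\theta$ and all signs in the components of the flipped vertices preserves the observations. The posterior mean of $\theta$ is then zero. A union bound over paths finishes the proof.
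\end{proof}

Now partition a set of coordinates into at most $T$ \emph{types}. Type $t$ is a \emph{singleton} ($N_t=1$ coordinate) or a \emph{block} ($N_t=N$ coordinates). The signs $\xi_i$ of a type are all fixed, all flipped or all hidden, and hidden types are blocks. Put $\zeta_t=\sum_{i\in t}\xi_i\mathbf e_i$.
\begin{lemma}\label{lem:types}
Given the signs, let $X$ consist of $d$ independent centered Gaussian vectors with covariance $\diag(\eta_i)+N^{-1}\sum_{s,t}\Gamma_{st}\zeta_s\zeta_t^\top$. Suppose $\eta_i\ge\eta>0$, $\Gamma$ is symmetric and $\Gamma_{tt}\ge\sum_{s\ne t}|\Gamma_{st}|$. Then
\[
\chi(X)\le\sum_{l\ge1}\ \sum_{t_0,\dots,t_l}\frac{N_{t_0}N_{t_l}}N\Big(\frac{3T^2d}{\eta^2N}\Big)^l\prod_{j=1}^l\Gamma_{t_{j-1}t_j}^2,
\]
where $t_0$ is flipped, $t_l$ is fixed and the other types are hidden.
\end{lemma}
\begin{proof}
Diagonal dominance gives $\Gamma=\sum_\phi w_\phi v_\phi v_\phi^\top$ with $w_\phi\ge0$. There is one term $v_\phi=\mathbf e_s\pm\mathbf e_t$ of weight $|\Gamma_{st}|$ for each pair of types, and one term $v_\phi=\mathbf e_t$ for each type. For every signal $j$ and term $\phi$ draw an independent standard normal $y_{j\phi}$. For each coordinate $i$ whose type $t$ is in the support of $v_\phi$, set
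\[
Y_{j\phi i}=\sqrt{w_\phi/N}\,(v_\phi)_t\,\xi_iy_{j\phi}+\sqrt{\eta/T}\,Z_{j\phi i}.
\]
A type meets at most $T$ terms. Summing over $\phi$ and adding independent noise thus produces $X$, so revealing all $Y_{j\phi i}$ and all $|y_{j\phi}|$ can only increase $\chi$.

Given the $|y_{j\phi}|$, Lemma \ref{lem:perc} applies to the bipartite graph between coordinates and pairs $(j,\phi)$. The pairs are hidden vertices with signs $\operatorname{sgn}y_{j\phi}$, and their edges have $b^2=Tw_\phi y_{j\phi}^2/(\eta N)$. A self-avoiding path visits distinct pairs, so each contributes an independent factor of mean $3T^2w_\phi^2/(\eta N)^2$. The sum of $w_\phi^2$ over terms meeting both $s$ and $t$ is at most $\Gamma_{st}^2$, also when $s=t$. Sum over the $d$ signals at each step and over the at most $N_{t_0}N^{l-1}N_{t_l}$ choices of coordinates.
\end{proof}

\subsection{A Matrix with a Long Path}\label{app:matrix}
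Fix an integer $1\le\mu\le m$ and $\epsilon\in(0,1)$. We construct a matrix $M$ of bounded size in which two coordinates are adjacent, although they are at distance at least $\mu$ in $f(M)$. In Appendices \ref{app:matrix} and \ref{app:lower}, $c_f$ and $C_f$ depend only on $f$. Other constants, including those in $O(\cdot)$, may depend on $f,\mu,\epsilon$.

Choose $a\in\{1/3,1/2\}$ so that $\deg(p-aq)=m$ if $m<\infty$. At most one value of $a$ fails this. For polynomials $P,R$ we then have
\begin{equation}\label{eq:indep}
P+(g-a)R=0\text{ on an interval and }\deg P<\mu\quad\Longrightarrow\quad P=R=0 .
\end{equation}
Indeed, if $m=\infty$, then $R\neq0$ would make $g$ rational. If $m<\infty$, then $p-aq$ is coprime to $q$ and so divides $P$, which forces $P=0$. This is the only place where the degree enters the lower bounds. Set
\begin{gather*}
D=\mu+\lceil2/\epsilon\rceil,\qquad r=\mu-1+D,\qquad T=2r+3,\\
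a'=a-\frac1{40T},\qquad w=\frac{c_f}{T^2},\qquad J=[a',a'+w],
\end{gather*}
where $c_f\le1/40$ is a small constant fixed in Appendix \ref{app:lower}. Let $a_z\in\{a,a'\}$.

For polynomials $P,R$ without constant term, with $\deg P\le\mu-1$ and $\deg R\le D$, define
\[
\Phi_{P,R}(\lambda)=(P\circ f)[a,a_z,\lambda]+(R\circ f)[a_z,\lambda],\qquad \pi(P)=(P\circ f)[a,a_z].
\]
The definition of divided differences gives
\begin{equation}\label{eq:Psi}
(\lambda-a)(\lambda-a_z)\Phi_{P,R}(\lambda)=P(f(\lambda))-P(f(a))+(\lambda-a)\big\{R(f(\lambda))-R(f(a_z))-\pi(P)\big\}.
\end{equation}
If $\Phi_{P,R}$ vanishes on $J$, then \eqref{eq:indep} shows that $P$ and $R$ are constant, hence zero. These functions therefore form an $r$-dimensional space on $J$. Choose $\lambda_1,\dots,\lambda_r\in J$ to maximize the absolute determinant of a basis evaluated at $r$ points. The maximum is positive, so there is a unique $v^*\in\R^r$ with
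\begin{equation}\label{eq:vstar}
\pi(P)+r^{-1/2}\sum_l\Phi_{P,R}(\lambda_l)v^*_l=0\quad\text{for all }P,R.
\end{equation}

We work in $\R e\oplus\R z\oplus\R^r$ and call $\R^r$ the \emph{bulk}. Let $b=r^{-1/2}\one\in\R^r$ and
\[
M(\beta,\gamma,v)=\begin{pmatrix}a&\beta\gamma&\beta b^\top\\ \beta\gamma&a_z&\gamma v^\top\\ \beta b&\gamma v&\diag(\lambda_l)\end{pmatrix},\qquad S^{\rm ex}=f(M),\qquad S^{\rm lin}=f(M)\big|_{\gamma=0}+\gamma\,\partial_\gamma f(M)\big|_{\gamma=0}.
\]
All three are analytic near $(0,0,v^*)$. In all three, reversing the sign of $e$ has the same effect as $\beta\mapsto-\beta$, and reversing $z$ has the same effect as $\gamma\mapsto-\gamma$. We call this \emph{parity}.
\begin{lemma}\label{lem:path}
Let $S$ be $S^{\rm ex}$ or $S^{\rm lin}$. For all sufficiently small $\beta,\gamma$ there are a vector $v$ with $\|v-v^*\|\le1$ and an orthonormal basis of the bulk containing $b$ with the following property. In the graph of nonzero entries of $S$ in this basis, every walk from $z$ to $e$ has length at least $\mu$, and every walk from $z$ to $b$ avoiding $e$ has length at least $D+1$.
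\end{lemma}
\begin{proof}
Let $S_-$ be $S$ with row and column $e$ deleted. By parity the $r$ functions
\[
F_s=\frac{\langle e,S^sz\rangle}{\beta\gamma}\quad(1\le s<\mu),\qquad G_s=\frac{\langle b,S_-^sz\rangle}\gamma\quad(1\le s\le D)
\]
are analytic. The two choices of $S$ agree to first order in $\gamma$, and $e$ decouples at $\beta=0$. Thus \eqref{eq:dk}, applied to the power $f^s$, gives at $\beta=\gamma=0$
\[
F_s=f^s[a,a_z]+r^{-1/2}\sum_lf^s[a,a_z,\lambda_l]v_l,\qquad G_s=r^{-1/2}\sum_lf^s[a_z,\lambda_l]v_l .
\]
These vanish at $v^*$ by \eqref{eq:vstar}, and their Jacobian in $v$ is invertible. The implicit function theorem gives $v$ near $v^*$ at which all $F_s$ and $G_s$ vanish exactly.

Let $V_s=\operatorname{span}(z,S_-z,\dots,S_-^sz)$. Then $b\perp V_D$. Take an orthonormal basis of $\R z\oplus\R^r$ that contains $z$ and $b$ and is adapted to $V_0\subseteq\dots\subseteq V_D$. The level of a basis vector is the least $s$ for which it lies in $V_s$, or $D+1$ if there is none. Since $S_-V_s\subseteq V_{s+1}$, a nonzero entry of $S_-$ joins levels that differ by at most one. This proves the claim for $b$. Induction on $s$, using $F_s=0$, gives $S^sz=S_-^sz$ for $s<\mu$. Hence $e\perp SV_s$ for $s\le\mu-2$, so every neighbor of $e$ has level at least $\mu-1$.
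\end{proof}

\subsection{Proof of the Lower Bounds for Few Signals}\label{app:lower}
We prove \eqref{eq:lower} for every finite $\mu\le m$. This gives the lower bounds of Theorem \ref{th:finite} and Part 1 of Theorem \ref{th:infinite}. All signals are Gaussian. The sign $\theta$ is the hypothesis, and the hidden signs are drawn afresh in every view.

\paragraph{From a small matrix to a graph.} Let $N=\lfloor n/(2T)\rfloor$, so that $2T\le n/N\le4T$. Let $B$ be a symmetric matrix indexed by at most $T$ types. Give each coordinate $i$ its own pair of nodes $i^+,i^-$, and put $o_i=(\mathbf e_{i^+}-\mathbf e_{i^-})/\sqrt2$. With the orthonormal vectors $u_t=N_t^{-1/2}\sum_{i\in t}\xi_io_i$, define
\begin{equation}\label{eq:embed}
L/n=a(I-\one\one^\top/n)+\sum_{s,t}(B-aI)_{st}\,u_su_t^\top .
\end{equation}
Then $L\one=0$. For a matrix $E$ indexed by types, write $\langle E\rangle_{st}=NE_{st}/\sqrt{N_sN_t}$. The weight between nodes of types $s$ and $t$ is $a\pm\frac n{2N}\langle B-aI\rangle_{st}$, and all weights at unused nodes equal $a$. So all weights lie in $[0,1]$ if
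\begin{equation}\label{eq:valid}
|\langle B-aI\rangle_{st}|\le1/(6T)\quad\text{for all }s,t .
\end{equation}
The span of the $o_i$ is invariant under $L$, and on its orthogonal complement $L$ does not depend on any sign. The components of the signals in that complement are independent of the rest and carry no information. In the coordinates $o_i$ the covariance is
\[
f(a)I+N^{-1}\sum_{s,t}\Gamma_{st}\zeta_s\zeta_t^\top,\qquad\Gamma=\langle f(B)-f(a)I\rangle .
\]
In both constructions below we check that the off-diagonal entries of $\Gamma$ are $O(1)$ and that
\begin{equation}\label{eq:dom}
\big|\Gamma_{st}-(f(a')-f(a))1_{s=t}\big|\le C_fw\quad\text{for every block $t$ and every $s$.}
\end{equation}
Since $f(a')-f(a)\ge\min|f'|/(40T)$, the rows of the blocks are then diagonally dominant if $c_f$ is small. For a singleton $t$, replace $\Gamma_{tt}$ by $\sum_{s\ne t}|\Gamma_{st}|$ and absorb the difference in $\eta_i$. For large $n$, Lemma \ref{lem:types} applies with $\eta=f(1)/2$.

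From now on $\beta=w/\sqrt N$. Let $x=Cd/N$, where $C$ absorbs the number of types, the size of the entries of $\Gamma$ and the constant in Lemma \ref{lem:types}. For large $n$ we have $x\le n^{-\epsilon/2}\le1/2$, and therefore $Nx^{D+1}\le x^\mu$.

\paragraph{Edge detection.} Take $a_z=a$, $\gamma=\delta/(n\beta)$ and
\begin{equation}\label{eq:delta0}
\delta\le\delta_0=w^2/(1+\|v^*\|).
\end{equation}
Then $\gamma\le\beta\to0$, so Lemma \ref{lem:path} applies to $S=S^{\rm ex}$ for large $n$. Let $B=M$, written in the basis of that lemma. The type $e$ is a fixed singleton, $z$ is a flipped singleton, $b$ is a fixed block, and the other bulk vectors are hidden blocks.

By \eqref{eq:delta0}, $\gamma\|v\|\le w/\sqrt N$. The entries of $\langle M-aI\rangle$ are thus at most $1/(40T)$ between blocks, $w$ between a block and a singleton, and $\delta$ between singletons. This gives \eqref{eq:valid}. By \eqref{eq:lip}, $\|S-f(M(0,0,v))\|_F\le C_fw/\sqrt N$. Since $|\lambda_l-a'|\le w$, this gives \eqref{eq:dom}. By parity $S_{zt}=O(\gamma)$ for blocks $t$ and $S_{ze}=O(\beta\gamma)$. Hence $\Gamma_{zt}=O(\delta)$ for all $t\ne z$.

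The vector $Me$ involves only $e$, $z$ and $b$, none of which is hidden. So the node $e^+$ is a co-hub under both hypotheses. The four weights between $\{e^+,e^-\}$ and $\{z^+,z^-\}$ equal $a\mp\theta\delta/2$, and the weights $e^+e^-$ and $z^+z^-$ equal $a$. Subtract $a-\delta/2$ from the first four and add it to the last two. All weights stay in $[0,1]$. The resulting change in $L$ annihilates every $o_i$ and does not depend on any sign, so the information in the signals is unchanged. Now $A_{e^+z^+}=0$ if $\theta=1$, and $A_{e^+z^+}=\delta$ if $\theta=-1$.

Every walk in Lemma \ref{lem:types} starts at $z$, with a first factor $O(\delta^2)$, and ends at $e$ or $b$. Lemma \ref{lem:path} gives
\[
\chi\le C\delta^2N^{-1}(x^\mu+Nx^{D+1})\le C\delta^2n^{-1}(d/n)^\mu .
\]
A valid test forces the total variation in \eqref{eq:tv} to be at least $1/2$. Hence $K\ge1/(8\chi)$, the first bound in \eqref{eq:lower}.

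\paragraph{Co-hub detection.} Take $a_z=a'$ and $\gamma=4\delta/w$ with $\delta$ sufficiently small, and apply Lemma \ref{lem:path} to $S=S^{\rm lin}$. Let $M_0$ be $M$ with row and column $z$ deleted. Listing $z$ last, parity shows that $S$ has the first form below, with $\|y\|=O(1)$ and $y_e=O(\beta)$. We join two copies of it at $z$:
\[
S=\begin{pmatrix}f(M_0)&\gamma y\\ \gamma y^\top&f(a')\end{pmatrix},\qquad
S^\#=\begin{pmatrix}f(M_0)&0&\gamma y/\sqrt2\\0&f(M_0)&\gamma y/\sqrt2\\ \gamma y^\top/\sqrt2&\gamma y^\top/\sqrt2&f(a')\end{pmatrix},\qquad B=g(S^\#).
\]
Write $t^1,t^2$ for the two copies of a basis vector $t\ne z$. The types $e^1,e^2$ are singletons and all others are blocks. We make $e^1,b^1$ fixed, $e^2,b^2$ flipped, and all other types, including $z$, hidden. In \eqref{eq:embed} we make one change. If $o_1,o_2$ are the vectors of the two singleton pairs, we set
\[
u_{e^1}=(o_1+o_2)/\sqrt2,\qquad u_{e^2}=\theta(o_1-o_2)/\sqrt2 .
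\]
This is a known rotation of two coordinates, so the covariance has the form used above in the rotated coordinates.

Call the span of $z$ and the vectors $t^1+t^2$ \emph{even}, and the span of the vectors $t^1-t^2$ \emph{odd}. The matrix $S^\#$ acts as $S$ on the even space and as $f(M_0)$ on the odd space. Hence $B$ acts on them as $g(S)$ and $M_0$. Put $e^{\rm ev}=(e^1+e^2)/\sqrt2$ and $e^{\rm od}=(e^1-e^2)/\sqrt2$. The map $t\mapsto u_t$ sends $(e^{\rm ev},e^{\rm od})$ to $(o_1,o_2)$ if $\theta=1$, and to $(o_2,o_1)$ if $\theta=-1$. We therefore check \eqref{eq:valid} with $e^{\rm ev},e^{\rm od}$ in place of $e^1,e^2$.

The difference $E=g(S)-M$ is analytic and $O(\gamma^2)$, and it obeys parity. Its row $e$ vanishes at $\beta=0$. Thus $E_{et}=O(\beta\gamma^2)$ for $t\ne e$, and $E_{ee}=O(\beta^2\gamma^2)$. The entries of $\langle B-aI\rangle$ are then at most $1/(40T)+O(\gamma)$ between blocks, $w+O(\gamma)$ between a block and a singleton, and $O(\gamma^2)$ between singletons. This gives \eqref{eq:valid} for small $\delta$. The entries of $\Gamma$ within one copy are bounded by \eqref{eq:lip} as before, $\Gamma_{zz}=f(a')-f(a)$, and $\Gamma_{zt}=O(\delta)$ for $t\ne z$. This gives \eqref{eq:dom} for small $\delta$.

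Consider the node $i=1^+$. If $\theta=-1$, its column of $L$ is determined by $Be^{\rm od}=ae^{\rm od}+\beta(b^1-b^2)/\sqrt2$. This involves no hidden type, so $i$ is a co-hub. If $\theta=1$, put $\omega=g(S)_{ez}\ge\beta\gamma/2$. In view $k$, the weights from $i$ to the nodes $l^\pm$ of type $z$ are $a\mp n\omega\xi_l^k/(2\sqrt N)$. With $\bar\xi_l=K^{-1}\sum_k\xi^k_l$, we get
\begin{equation}\label{eq:het}
\het_i^2\ge\frac{n\omega^2}2\Big(1-\frac1N\sum_l\bar\xi_l^2\Big)\ge\frac{n\omega^2}8
\end{equation}
with probability at least $1-4/N$, by Chebyshev's inequality and $\E\bar\xi_l^2=1/K\le1/2$. Here $n\omega^2/8\ge w^2\gamma^2/16=\delta^2$. A valid test thus forces total variation at least $1/2-4/N\ge1/4$.

Every walk in Lemma \ref{lem:types} goes from $\{e^2,b^2\}$ to $\{e^1,b^1\}$, so it passes through $z$. Its first entry into $z$ and its last exit each contribute a factor $O(\delta^2)$. Lemma \ref{lem:path} bounds the lengths of the initial and final segments, and we obtain
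\[
\chi\le C\delta^4N^{-1}(x^\mu+Nx^{D+1})^2\le C\delta^4n^{-1}(d/n)^{2\mu}.
\]
By \eqref{eq:tv}, $K\ge1/(32\chi)$, which is the second bound in \eqref{eq:lower}.\qed

\subsection{The Exponent for Heat and Mat\'ern Filters}\label{app:heat}
We show that $\|v^*\|\le T^{CT}$ when $a_z=a$. Constants in this argument depend only on $f$. By the choice of the $\lambda_l$ and Cramer's rule, the Lagrange basis functions for these points are bounded by $1$ on $J$. Inserting them in \eqref{eq:vstar} gives
\[
\|v^*\|\le r\sup\{|\pi(P)|:\ |\Phi_{P,R}|\le1\text{ on }J\}.
\]
Fix such a pair $P,R$ and substitute $f(\lambda)=e^{-y}$. Then $\lambda=\Lambda(y)$, where $\Lambda(y)=y/\alpha$ for the heat filter and $\Lambda(y)=(e^{y/\nu}-1)/\alpha$ for a Mat\'ern filter. The right side of \eqref{eq:Psi} becomes an entire function $\Psi(y)$ with $|\Psi|\le1$ on $\Lambda^{-1}(J)$. At $y_*=-\log f(a)+2\pi\mathrm i$ we have $e^{-y_*}=f(a)$, and so
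\[
\Psi(y_*)=-(\Lambda(y_*)-a)\,\pi(P).
\]
The constant $\Lambda(y_*)-a$ is nonzero for the heat filter and whenever $1/\nu$ is not an integer. It remains to bound $\Psi(y_*)$.

The function $\Psi$ is annihilated by an operator $\prod_{j=1}^{D'}(\partial_y-\omega_j)$ with $D'=2D+2$ and real $|\omega_j|\le CT$. Choose $D'$ points $y_0,y_0+h,\dots$ in $\Lambda^{-1}(J)$ with spacing $h\asymp T^{-3}$. On the kernel of this operator, the shift $U=e^{h\partial_y}$ satisfies $\prod_j(U-x_j)=0$ with $x_j=e^{h\omega_j}$. The shift by $y_*-y_0$ is $\varphi(U)$, where $\varphi(x)=x^\rho$ and $\rho=(y_*-y_0)/h$. Newton's interpolation formula gives
\[
\Psi(y_*)=\sum_{j=0}^{D'-1}\varphi[x_1,\dots,x_{j+1}]\ \Big(\prod_{l\le j}(U-x_l)\Psi\Big)(y_0).
\]
The second factor involves only the chosen points, so it is at most $C^j$ in absolute value. The first is at most the maximum of $|\varphi^{(j)}|/j!$ on the convex hull of the $x_l$. Since $|\rho|\le C/h$, this maximum is at most $(|\rho|+D')^j\exp(CTh(|\rho|+D'))\le T^{CT}$. Hence $\|v^*\|\le T^{CT}$.

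By \eqref{eq:delta0}, the edge bound in \eqref{eq:lower} holds whenever $\delta\le T^{-CT}$. As $T\le C_\epsilon\mu$, for small $\delta$ we may take $\mu=\lfloor c_{f,\epsilon}\log(1/\delta)/\log\log(1/\delta)\rfloor\ge2$. The constant in \eqref{eq:lower} is absorbed by one factor $n/d\ge n^\epsilon$ when $n$ is large. Thus $\Ke\ge n(n/d)^{\mu-1}$, which completes the proof of Theorem \ref{th:infinite}.\qed

\subsection{Proof of the Lower Bounds for Many Signals}\label{app:many}
For edge detection, let all views be equal, and compare two graphs that differ only in $A_{ij}\in\{0,\delta\}$. By \eqref{eq:lip} their covariances differ by at most $C\delta/n$ in Frobenius norm, and their spectra lie in $\cI$. For Gaussian signals the total Kullback--Leibler divergence is at most $CKd\delta^2/n^2$. Pinsker's inequality gives $\Ke\ge cn^2/(d\delta^2)$.

For co-hub detection, use \eqref{eq:embed} with $a=1/2$ and $T=2$ types, a fixed singleton $e$ and a hidden block $z$. Under the null hypothesis $B=aI$, so every node is a co-hub. Under the alternative,
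\[
B=g\left(f(a)\begin{pmatrix}1&t\\t&1\end{pmatrix}\right),\qquad t=C\delta/\sqrt n .
\]
Then $|B_{ez}|\asymp t$ and the diagonal entries are $a+O(t^2)$. So \eqref{eq:valid} holds for small $\delta$, and \eqref{eq:het} gives $\het_{e^+}\ge\delta$ with probability at least $1-4/N$.

Under $N(0,I)$, the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ have inner product $\det(I-EE')^{-1/2}$ when $\|E\|,\|E'\|<1$. Here $E=t(u_eu_z^\top+u_zu_e^\top)$, and $E'$ uses an independent copy $u_z'$. The determinant equals $(1-t^2\rho)^2$, where $\rho=\langle u_z,u_z'\rangle$ is an average of $N$ independent signs. Using $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, the chi-square divergence for $K$ views satisfies, for $d\ge n$,
\[
1+\chi^2=\big(\E(1-t^2\rho)^{-d}\big)^K\le\exp\Big(Kdt^4+\frac{Kd^2t^4}{2N}\Big)\le\exp\big(CKd^2\delta^4/n^3\big).
\]
A valid test forces total variation at least $1/4$, hence $\chi^2\ge1/4$. Therefore $\Kh\ge cn^3/(d^2\delta^4)$, which completes the proof of Theorem \ref{th:many}.\qed

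\end{document}
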